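# Learning The Obfuscation Distribution From Unmatched Databases Under Synchronization Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-agnostic de-anonymization schemes estimate the obfuscation distribution from seeds, that is, from rows which are already matched. We ask how much the unmatched rows reveal about this distribution, especially when there are too many of them to be matched. For databases with $n$ columns, $2^{nR}$ rows and random column repetitions, we determine the optimal exponent of the squared estimation error for every $R>0$ and every strictly positive, dependent joint distribution. Under deletions alone, the exponent equals $R$ up to the matching capacity. It then keeps growing at a slower pace and saturates at a Rényi information of order two. Duplications preserve this behavior on non-binary alphabets, whereas any positive probability of three replicas restores the exponent $R$ at all rates if the obfuscation matrix is invertible. A single seedless estimator, built from ratios of joint type counts, attains these exponents. The converse rests on a new non-asymptotic bound on the Fisher information of two unmatched samples.

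## I. Introduction

Data holders commonly protect a database by removing identifiers and adding noise. Correlated public data can undo the first measure [1], and the limits of such attacks are well understood [2], [3], including when columns are deleted or replicated [4]. One may hope that keeping the noise distribution secret offers further protection. Bakirtas and Erkip [5] showed that secrecy does not lower the matching capacity $C$ if the attacker has a few seeds. Their scheme estimates the distribution from the $\Lambda_n$ seeds, with squared error of order $1/(n\Lambda_n)$. The exponentially many unmatched rows play no part in this estimate.

In this paper, we ask how accurately the obfuscation distribution can be learned from the unmatched rows. The question is most interesting above capacity, where de-anonymization fails and the holder might expect the secret to be safe.

The closest earlier work concerns *broken samples*, which are paired samples whose pairing has been lost [6]. For a fixed distribution with finite $\chi^2$-information and maximal correlation below one, Bai and Hsing [7] showed that dependence cannot even be detected reliably. Jiao, Wu and Xu [8] proved the converse and obtained detection thresholds in high dimensions. Bi, Schmitzer and Stier [9] estimate a bounded density from $N$ independent broken samples at rate $N^{-1/2}$. In shuffled linear regression, Gong, Wu and Xu [10] found that the coefficients can be estimated consistently when matching is impossible. Wang and Hu [11] obtained matching thresholds for Gaussian databases with an unknown law. To our knowledge, the optimal estimation rate for a pair of high-dimensional databases has not been determined. Here there is only one broken sample, and its likelihood ratio can be exponentially large or small.

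We find the exact error exponent at every growth rate and for every seed size. In particular, the obfuscation distribution is always learned to exponential accuracy, and the number of replicas decides whether the exponent saturates.

Section II formulates the problem. Section III states and proves the main result. Section IV evaluates it for specific repetition distributions, and Section V concludes. The longer proofs are deferred to the Appendix.

*Notation:* Matrices are bold, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Formulation

The first two definitions give the model of [5].

**Definition 1 (Database Pair).** Let $\mathcal X=[q]$ with $q\ge2$. The anonymized database $\mathbf X$ is an $m\times n$ matrix with i.i.d. entries from $p_X$. The repetition pattern $S^n$ is independent of $\mathbf X$ and has i.i.d. entries from $p_S$, whose largest possible value is $s_{\max}\ge1$. To obtain $\mathbf Y$, replace column $j$ of $\mathbf X$ by $S_j$ consecutive copies, pass all entries independently through $p_{Y|X}$, and permute the rows uniformly at random. The growth rate is $R=\lim \frac1n\log m\in(0,\infty)$.

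**Definition 2 (Seeds).** The seeds are $\Lambda_n\ge0$ further row pairs, generated with the same $S^n$ and given with their correct matching. Their rate is $\lambda=\lim\frac1n\log(1+\Lambda_n)<\infty$.

The unknown parameter is $\theta=p_{X,Y}$. It ranges over the set $\Theta$ of strictly positive distributions on $\mathcal X^2$ that are not product distributions.

**Definition 3 (Learning Exponent).** A number $\beta$ is achievable at $\theta$ if there are a neighborhood $\mathcal U\subset\Theta$ of $\theta$ and estimators $\hat\theta_n$, based on the databases and the seeds, such that
$$\sup_{\theta'\in\mathcal U}\Pr\nolimits_{\theta'}\big(\|\hat\theta_n-\theta'\|^2>2^{-n\beta}\big)\to0 .$$
The *learning exponent* $E^*$ is the supremum of the achievable $\beta$.

An entry and its $s$ noisy copies have the distribution
$$P_s(x,y^s)=p_X(x)\prod_{l=1}^s p_{Y|X}(y_l|x).$$
Let $Q_s$ be its $y^s$-marginal and let $\ell_s=P_s/(p_XQ_s)$, so that $\ell_0=1$. Taken separately, the two databases depend on $\theta$ only through
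$$F(\theta)=(p_X,\,Q_{s_{\max}}).$$

**Definition 4 (Identifiability Index).** The index $\alpha(\theta)$ is the supremum of the $a>0$ for which, for some $c$ and all $\theta',\theta''$ in some neighborhood of $\theta$,
$$\|\theta'-\theta''\|\le c\,\|F(\theta')-F(\theta'')\|^a. \tag{1}$$
If there is no such $a$, then $\alpha(\theta)=0$. Since $F$ is locally Lipschitz, $\alpha(\theta)\le1$.

**Remark 1 (Conventions).** Let $n_s$ be the number of $j$ with $S_j=s$. With probability tending to one, $|n_s/n-p_S(s)|\le n^{-1/3}$ for all $s$. We condition on such a pattern throughout. Constants, $o(1)$ terms and the phrase "with high probability" (w.h.p.) are uniform over these patterns and over compact subsets of $\Theta$.

We use two classical results.

**Proposition 1 (Yurinskii's Coupling [12, Ch. 10, Theorem 10]).** Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in $\mathbb R^d$, let $\delta>0$, and put $\kappa=d\,\delta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. The sum $\sum_i\xi_i$ can be coupled to a centered Gaussian vector with the same covariance so that their distance exceeds $3\delta$ with probability at most $c\kappa(1+|\ln\kappa|/d)$, where $c$ is universal.

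**Proposition 2 (Variance of a U-Statistic).** Let $Z_1,\dots,Z_m$ be i.i.d., and let $H(Z_1,\dots,Z_k)$ be centered and square integrable. Let $\bar H$ be the average of $H$ over all ordered $k$-tuples of distinct indices. Then
$$\mathbb E\bar H^2\le\sum_{r=1}^k\binom kr^2\binom mr^{-1}h_r,\qquad h_r=\max_{J\subseteq[k],\,|J|=r}\mathbb E\big(\mathbb E[H|Z_J]\big)^2 .$$

This follows from the Hoeffding decomposition $H=\sum_JH_J$ [13, Sec. 11.4]. The average of $H_J$ has second moment at most $h_{|J|}/\binom m{|J|}$, and averages of different orders are orthogonal.

## III. Main Result

Define
$$\Psi(t)=\sum_s p_S(s)\log\mathbb E_{P_s}[\ell_s^{\,t}],\qquad E(R)=\min_{0\le t\le1}\big\{(1-t)R+\Psi(t)\big\}. \tag{2}$$

**Theorem 1 (Learning Exponent).** For every $\theta\in\Theta$,
$$E^*=\max\{E(R),\ \alpha(\theta)R,\ \lambda\}.$$
One estimator, which knows none of the distributions, achieves every smaller exponent at every $\theta$. No larger exponent is achievable, even if $S^n$ is revealed.

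The three terms come from the dependence between the unmatched databases, from each database on its own, and from the seeds. Thus the dependence is worth $2^{nE(R)}$ seeds on the exponential scale.

The function $\Psi$ is strictly convex, $\Psi(0)=0$, and $\Psi'(0)=I(X;Y^S|S)$ is the matching capacity $C$ of [4], [5]. Put $R_\infty=\Psi'(1)$. Then
$$E(R)=\begin{cases}R,&R\le C,\\[2pt] (1-t)R+\Psi(t)\ \text{ with }\Psi'(t)=R,& C<R<R_\infty,\\[2pt] \sum_sp_S(s)\log\big(1+\chi^2(P_s\|p_XQ_s)\big),&R\ge R_\infty.\end{cases}$$
In the middle range, $E(R)$ is strictly increasing and strictly between $C$ and $R$. So when $\alpha=\lambda=0$, the capacity is also the largest growth rate at which the lost pairing costs nothing in the estimation exponent. The loss $R-E(R)=\max_{0\le t\le 1}\{tR-\Psi(t)\}$ has the form of the soft-covering exponent in channel resolvability [14], [15].

Sections III-A to III-C prove achievability, and Sections III-D and III-E prove the converse.

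### A. Repetition Detection And Pilot Estimation

For columns $U,U'\in\mathcal X^m$ with empirical distributions $\hat p_U,\hat p_{U'}$ and Hamming distance $d_H$, define the *excess agreement*
$$\operatorname{ex}(U,U')=1-\tfrac1m d_H(U,U')-\langle\hat p_U,\hat p_{U'}\rangle .$$
Within one database, it does not depend on the row order. We proceed as follows.

1. Declare two adjacent columns of $\mathbf Y$ to be replicas if their excess agreement exceeds $1/n$. This is a variant of the test in [4], [5]. Let $U'_1,\dots,U'_K$ be the first columns of the resulting runs, and let $U_1,\dots,U_n$ be the columns of $\mathbf X$.
2. Put $A_{ij}=\sqrt m\operatorname{ex}(U_i,U_j)$ and $B_{ab}=\sqrt m\operatorname{ex}(U'_a,U'_b)$. Among increasing maps $\pi:[K]\to[n]$, let $\hat\pi$ maximize
$$T(\pi)=\sum_{a<b}A_{\pi(a)\pi(b)}B_{ab}.$$
The runs and $\hat\pi$ determine an estimate $\hat S^n$.
3. Let $\bar p$ and $\bar p'$ be the averages over $a$ of $\hat p_{U_{\hat\pi(a)}}$ and $\hat p_{U'_a}$. Set
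$$\bar\theta=\bar p\,\bar p'^{\top}+\frac mK\sum_{a=1}^K\big(\hat p_{U_{\hat\pi(a)}}-\bar p\big)\big(\hat p_{U'_a}-\bar p'\big)^{\top}.$$

Step 2 reduces deletion detection to Gaussian graph alignment [16], [17]; Gram matrices play a similar role in [11]. Step 3 uses correlated histogram fluctuations, as do the tests in [8].

**Lemma 1 (Pattern And Pilot).** For every $R>0$, w.h.p. $\hat S^n=S^n$ and $\|\bar\theta-\theta\|\le n^{-1/3}$.

*Proof.* See Appendix A. ∎

From now on we analyze statistics computed with the true $S^n$. They agree w.h.p. with those computed from $\hat S^n$.

### B. Odds Ratio Estimation Via Type Counts

Discard the deleted columns. The *joint type* of a row of $\mathbf X$ and a row of $\mathbf Y$ is $V=(V_s)_{s\ge1}$, where $V_s(x,y^s)$ counts the columns $j$ with $S_j=s$ in which the pair shows $(x,y^s)$. Let $\mathcal T_V$ be the set of sequence pairs of type $V$. Let $N_V$ be the number of the $m^2$ row pairs that lie in $\mathcal T_V$.

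All elements of $\mathcal T_V$ have the same probability $P_V$ for matching rows, and the same probability $Q_V$ for independent rows. Put
$$\Gamma_V=|\mathcal T_V|\,P_V\,\min\{m,\;P_V/Q_V\}.$$

Counts of row pairs have been used for detection, for example in [18]. For estimation, the difficulty is that false pairs may vastly outnumber true pairs in $N_V$. We cancel them in expectation by comparing types with the same marginals.

For $x,y\ne1$, the *move* $\Delta=\Delta_{x,y}$ changes $V_{s_{\max}}$ as follows. It adds one to the entries $(x,y\mathbf 1)$ and $(1,1\mathbf 1)$, and subtracts one from $(x,1\mathbf 1)$ and $(1,y\mathbf 1)$. Here $\mathbf 1$ is a string of $s_{\max}-1$ ones. Then
$$Q_{V+\Delta}=Q_V,\qquad P_{V+\Delta}=\rho_\Delta P_V,\qquad \rho_\Delta=\frac{\theta(x,y)\,\theta(1,1)}{\theta(x,1)\,\theta(1,y)} . \tag{3}$$
Define
$$D_{V,\Delta}=\frac1m\left(\frac{N_{V+\Delta}}{|\mathcal T_{V+\Delta}|}-\frac{N_V}{|\mathcal T_V|}\right).$$

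Among the types whose $V_{s_{\max}}$ has all entries at least 2, let $\hat V$ maximize $\Gamma_V$ computed under $\bar\theta$. Let $\Delta_0$ maximize $|\rho_\Delta(\bar\theta)-1|$. Our estimates of the odds ratios are
$$\hat\rho_\Delta=\frac{D_{\hat V+\Delta,\Delta_0}}{D_{\hat V,\Delta_0}}. \tag{4}$$

**Lemma 2 (Odds Ratios).** W.h.p., $\max_\Delta|\ln\hat\rho_\Delta-\ln\rho_\Delta|\le\varepsilon_n$, where $\varepsilon_n=2^{-n(E(R)/2-o(1))}$.

*Proof.* See Appendix B. ∎

### C. Distribution-Agnostic Learning Scheme

The complete scheme is as follows.

1. Compute $\hat S^n$, $\bar\theta$ and the estimates (4).
2. Let $\hat F$ consist of the empirical distributions of the first column of $\mathbf X$ and of the first longest run of $\mathbf Y$.
3. If there are seeds, let $\tilde\theta$ be their empirical joint distribution on the first retained column and its first copy.
4. Let $\mathcal C$ be the set of distributions $\theta'$ that have all entries at least $1/n$ and satisfy $\|F(\theta')-\hat F\|\le n/\sqrt m$. If there are seeds, also require $\|\theta'-\tilde\theta\|\le n/\sqrt{\Lambda_n}$.
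5. Output a minimizer $\hat\theta$ of $\max_\Delta|\ln\rho_\Delta(\theta')-\ln\hat\rho_\Delta|$ over $\mathcal C$.

If any step is undefined, the output is arbitrary.

*Proof of achievability in Theorem 1.* By Hoeffding's inequality, the true parameter lies in $\mathcal C$ w.h.p. Together with Lemma 2, this gives
$$\|F(\hat\theta)-F(\theta)\|\le\frac{2n}{\sqrt m},\qquad \max_\Delta|\ln\rho_\Delta(\hat\theta)-\ln\rho_\Delta(\theta)|\le2\varepsilon_n. \tag{5}$$
If there are seeds, it also gives $\|\hat\theta-\theta\|\le2n/\sqrt{\Lambda_n}$, which yields the exponent $\lambda$.

Let $f=\ln\hat\theta-\ln\theta$ and write
$$f(x,y)=f(x,1)+\big[f(1,y)-f(1,1)\big]+z(x,y).$$
The term $z$ vanishes if $x=1$ or $y=1$. Otherwise it is a difference of log odds ratios, so $|z|\le2\varepsilon_n$. The first two terms are $O(n\|\hat\theta-\theta\|)$, since all entries of $\hat\theta$ and $\theta$ are at least $1/n$. Each of them depends on one variable only, so its inner product with $\hat\theta-\theta$ involves only the marginals, which (5) controls.

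Using $(u-v)^2\le(u-v)(\ln u-\ln v)$ for $u,v\in(0,1]$, we get
$$\|\hat\theta-\theta\|^2\le\langle\hat\theta-\theta,f\rangle\le c\,\|\hat\theta-\theta\|\left(\frac{n^2}{\sqrt m}+\varepsilon_n\right).$$
Since $E(R)\le R$, this yields the exponent $E(R)$. In particular $\hat\theta$ is consistent, so (1) and (5) yield the exponent $aR$ for each $a<\alpha(\theta)$.

All these bounds are uniform when the true parameter ranges over a small compact neighborhood of $\theta$, and $E(R)$ is continuous in the parameter. Hence every exponent below $\max\{E(R),\alpha(\theta)R,\lambda\}$ is achievable. ∎

### D. Fisher Information Of Unmatched Rows

The next result holds for any broken sample on finite sets.

Let $Z_i=(X_i,Y_i)$, $i\in[m]$, be i.i.d. from a strictly positive distribution $P$ with marginals $\mu,\nu$, and let $L=P/(\mu\nu)$. Let $\mathcal O$ denote the two multisets $\{X_i\}$ and $\{Y_i\}$. Put $L_0=L$ and
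$$L_j(x,y)=\mathbb E\big[L(x,Y_1)L(X_1,Y_2)\cdots L(X_j,y)\big].$$
This is the density, with respect to $\nu$, after $2j+1$ steps of the chain that starts at $x$ and alternately samples from $P_{Y|X}$ and $P_{X|Y}$.

**Theorem 2 (Information In A Broken Sample).** Let $m\ge3$ and $g\ge1$, and suppose that $|L_g-1|\le1/m$ everywhere. Put $k=(g+1)\lceil2\log m\rceil$. If $|\phi|\le1$ and $\mathbb E[\phi(Z_1)|X_1]=\mathbb E[\phi(Z_1)|Y_1]=0$, then
$$\mathbb E\Big(\mathbb E\Big[\sum_{i=1}^m\phi(Z_i)\,\Big|\,\mathcal O\Big]\Big)^2\le500\,k^5\,\Gamma,\qquad\Gamma=\mathbb E\min\{L(Z_1),m\}.$$

*Proof.* See Appendix C. ∎

The left side is the Fisher information in $\mathcal O$ for a perturbation of $P$ that has score $\phi$ and preserves the marginals. The bound depends on $P$ only through $\Gamma$ and the mixing time $g$, so it remains useful for product distributions in high dimension.

The proof uses the fact that rematching rows along a cycle leaves $\mathcal O$ unchanged. Such switches are familiar from conditional sampling of contingency tables [19]. We use long cycles to build a statistic that has the same conditional mean as the score and a much smaller variance.

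### E. Proof Of The Converse

Let $\beta>\max\{E(R),\alpha(\theta)R,\lambda\}$ and choose $a\in(\alpha(\theta),\beta/R)$. Since (1) fails for this $a$, there is a sequence of pairs $\theta',\theta''\to\theta$ such that
$$\epsilon:=\|\theta'-\theta''\|>\eta^a,\qquad\text{where }\eta:=\|F(\theta')-F(\theta'')\| .$$
For each pair, take the least $n$ with $2\cdot2^{-n\beta/2}<\epsilon$. Along this sequence $n\to\infty$, and
$$\epsilon^2=O(2^{-n\beta}),\qquad\eta^2=O(2^{-n\beta/a}). \tag{6}$$
The balls of radius $2^{-n\beta/2}$ around $\theta'$ and $\theta''$ are disjoint. It therefore suffices to show that the total variation distance between the two laws of the data tends to zero.

Reveal $S^n$. Given the two multisets of rows, the row orders of $\mathbf X$ and $\mathbf Y$ are independent and uniform under every parameter. So the data reduce to $\mathcal O$ and the seeds.

For $u\in[0,1]$, let $P_s^u=(1-u)P_s^{\theta'}+uP_s^{\theta''}$, and let matching rows have the law $\bigotimes_jP^u_{S_j}$. If $\mathcal I(u)$ is the Fisher information of the data along this path, the total variation distance is at most $\frac12\int_0^1\sqrt{\mathcal I(u)}\,du$. All $P_s^u$ converge to $P_s^\theta$, so their entries are at least some $c_0\in(0,1)$.

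*Splitting the score.* The derivative $\dot P_s$ is $O(\epsilon)$. Its marginals $\dot p$ and $\dot Q_s$ are $O(\eta)$, and $\eta=O(\epsilon)$. Put
$$\dot P_s^{(1)}(x,y^s)=q^{-s}\dot p(x)+q^{-1}\dot Q_s(y^s),\qquad\dot P_s^{(0)}=\dot P_s-\dot P_s^{(1)}.$$
Then $\dot P_s^{(0)}$ has zero marginals. The score of a matching row pair is $\phi^{(0)}+\phi^{(1)}$, where $\phi^{(i)}$ is the sum over columns $j$ of $\dot P^{(i)}_{S_j}/P^u_{S_j}$.

The function $\phi^{(0)}$ is bounded by $O(n\epsilon)$ and has zero conditional mean given either row. The function $\phi^{(1)}$ is centered and has variance $O(n\eta^2)$. The score of $\mathcal O$ is the conditional mean of the complete-data score, so Theorem 2 gives
$$\mathcal I(u)\le c\big(k^5n^2\epsilon^2\,\Gamma+mn\eta^2+\Lambda_nn\epsilon^2\big). \tag{7}$$

*Mixing time.* The likelihood ratio $\ell$ of one column satisfies $\ell\ge c_0$. Hence $\ell=c_0+(1-c_0)\ell'$, where $\ell'$ is the likelihood ratio of another coupling of the same marginals. Denote the $(2g+1)$-step densities of these couplings by $\ell_{[g]}$ and $\ell'_{[g]}$. Then
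$$\ell_{[g]}-1=(1-c_0)^{2g+1}(\ell'_{[g]}-1),\qquad 0\le\ell'_{[g]}\le1/c_0.$$
Since $L_g$ is a product of $n$ such densities, $|L_g-1|\le1/m$ holds for some $g=O(n)$. Thus $k=O(n^2)$.

*Size of $\Gamma$.* For $t\in[0,1]$ we have $\min\{L,m\}\le m^{1-t}L^t$. Taking expectations column by column and optimizing over $t$ gives $\Gamma\le2^{n(E(R)+o(1))}$, uniformly in $u$.

By (6), the three terms in (7) have exponents at most $E(R)-\beta$, $R-\beta/a$ and $\lambda-\beta$. All three are negative, so $\sup_u\mathcal I(u)\to0$. This completes the proof of Theorem 1. ∎

## IV. The Role Of Replicas

Let $\mathbf W$ be the obfuscation matrix, with rows $W_x=p_{Y|X}(\cdot|x)$. Without seeds, $\alpha=0$ gives $E^*=E(R)$, which saturates, while $\alpha=1$ gives $E^*=R$.

**Proposition 3 (Identifiability Index).** For every $\theta\in\Theta$:

- **(a)** If $s_{\max}=1$, then $\alpha=0$.
- **(b)** If $s_{\max}=2$ and $q\ge3$, then $\alpha=0$.
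- **(c)** If $s_{\max}\ge2$ and $q=2$, then $\alpha=1$.
- **(d)** If $s_{\max}\ge3$ and $\mathbf W$ is invertible, then $\alpha=1$.

*Proof.* See Appendix D. ∎

Part (d) is a local version of the classical identifiability of latent class models from three views [20].

As an example, take the configuration simulated in [5]: $q=5$, uniform $p_X$, and $(p_S(0),p_S(1),p_S(2))=(0.3,0.5,0.2)$. For symmetric obfuscation with crossover probability $0.1$, evaluating (2) gives
$$C\approx1.24,\qquad R_\infty\approx1.52,\qquad E(R_\infty)\approx1.44 .$$
A seedless attacker learns $\theta$ with squared error about $2^{-1.44n}$ at every $R\ge R_\infty$, and can do no better. If an arbitrarily small probability is moved to $S=3$, the squared error becomes about $2^{-nR}$.

## V. Conclusion

We have determined how accurately the obfuscation distribution can be learned from unmatched databases under column repetitions. Exceeding the matching capacity prevents de-anonymization but does not hide this distribution, and the learning exponent never decreases as rows are added. Our results concern strictly positive distributions and first-order exponents. Theorem 1 also covers singular $\mathbf W$ with $s_{\max}\ge3$, but we have not evaluated $\alpha$ in that case.

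## References

[1] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE Symp. Security and Privacy*, 2008.

[2] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," *IEEE ISIT*, 2018.

[3] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," *IEEE ISIT*, 2019.

[4] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," arXiv:2301.06796.

[5] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under obfuscation and synchronization errors," arXiv:2404.01366.

[6] M. H. DeGroot and P. K. Goel, "Estimation of the correlation coefficient from a broken random sample," *Ann. Statist.*, 1980.

[7] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, 2005.

[8] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619.

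[9] H. Bi, B. Schmitzer, and T. D. Stier, "Density estimation from batched broken random samples," arXiv:2602.09833.

[10] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186.

[11] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029.

[12] D. Pollard, *A User's Guide to Measure Theoretic Probability*. Cambridge Univ. Press, 2002.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[14] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

[15] M. Bastani Parizi, E. Telatar, and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," *IEEE Trans. Inf. Theory*, 2017.

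[16] L. Ganassali, "Sharp threshold for alignment of graph databases with Gaussian weights," *Mathematical and Scientific Machine Learning*, 2022.

[17] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, 2022.

[18] V. Paslev and W. Huleihel, "Testing dependency of unlabeled databases," arXiv:2311.05874.

[19] P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *Ann. Statist.*, 1998.

[20] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, 2009.

## Appendix

### A. Proof of Lemma 1

The statistics do not depend on row order, so we may assume that matching rows have the same index.

*Replicas.* The population value of the excess agreement is $0$ for independent columns. For replicas it is $\sum_y\operatorname{Var}(p_{Y|X}(y|X))>0$. Since $m$ is exponential in $n$, Hoeffding's inequality shows that w.h.p. all adjacent pairs are within $1/(2n)$ of these values. So Step 1 finds the true runs.

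We analyze the remaining steps with the true runs. Then $K=\Theta(n)$, and $U'_a$ is a noisy copy of $U_{\pi^*(a)}$ for an increasing map $\pi^*$.

*Gaussian approximation.* Let $e_x$ be the standard basis vectors of $\mathbb R^q$. Then
$$A_{ij}=\frac1{\sqrt m}\sum_{t=1}^m\langle e_{X_{t,i}}-p_X,\;e_{X_{t,j}}-p_X\rangle-\sqrt m\,\langle\hat p_{U_i}-p_X,\;\hat p_{U_j}-p_X\rangle,$$
and similarly for $B_{ab}$. W.h.p., all the subtracted terms are $O(n^2/\sqrt m)$.

The first terms form a normalized sum of $m$ i.i.d. centered vectors with at most $n^2$ bounded coordinates. Two coordinates are uncorrelated unless they involve the same two source columns. The covariance between the coordinates for $A_{\pi^*(a)\pi^*(b)}$ and $B_{ab}$ is
$$\gamma=\|\theta-p_Xp_Y^\top\|^2>0 .$$

Apply Proposition 1 with $\delta=n^{-4}$, so that $\kappa=O(n^{17}/\sqrt m)$. W.h.p., every entry of $(A,B)$ is within $O(n^{-4})$ of a Gaussian array $(A^\circ,B^\circ)$ with this covariance, and all entries of that array are at most $n$ in absolute value. Its objective $T^\circ$ then satisfies $\max_\pi|T(\pi)-T^\circ(\pi)|=o(1)$.

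*Union bound.* Let $\pi$ differ from $\pi^*$ at exactly $d\ge1$ points. The number $N$ of pairs $a<b$ containing such a point is at least $d(K-1)/2$. Summing over these pairs,
$$T^\circ(\pi^*)-T^\circ(\pi)=\sum\big(A^\circ_{\pi^*(a)\pi^*(b)}-A^\circ_{\pi(a)\pi(b)}\big)B^\circ_{ab}.$$
Both maps are increasing, so the two $A^\circ$ entries in each summand are distinct, and the mean is $N\gamma$.

Each Gaussian variable occurs in at most two products, and the covariance matrix has bounded blocks of size at most two. The sum is therefore a quadratic form in standard Gaussians with rank $O(N)$ and operator norm $O(1)$. After diagonalization, the Chernoff bound shows that it is below $N\gamma/2$ with probability at most $e^{-cN}$.

There are at most $n^{2d}$ such maps, and $\sum_{d\ge1}n^{2d}e^{-cd(K-1)/2}\to0$. Hence $\hat\pi=\pi^*$ w.h.p.

*Pilot.* Put $u_a=\sqrt m(\hat p_{U_{\pi^*(a)}}-p_X)$ and $v_a=\sqrt m(\hat p_{U'_a}-p_Y)$. The pairs $(u_a,v_a)$ are i.i.d. and centered, have bounded fourth moments, and satisfy $\mathbb E\,u_av_a^\top=\theta-p_Xp_Y^\top$. The second term of $\bar\theta$ is their sample cross-covariance, and the first term is w.h.p. exponentially close to $p_Xp_Y^\top$. Chebyshev's inequality gives $\|\bar\theta-\theta\|\le n^{-1/3}$ w.h.p. ∎

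### B. Proof of Lemma 2

Index the rows $X_i,Y_i$ by the true matching. Fix $V$ and $\Delta$ such that $V$ and $V+\Delta$ are both types. Then
$$D_{V,\Delta}=\frac1m\sum_{i,j}h(X_i,Y_j),\qquad h=\frac{\mathbb 1_{\mathcal T_{V+\Delta}}}{|\mathcal T_{V+\Delta}|}-\frac{\mathbb 1_{\mathcal T_V}}{|\mathcal T_V|}.$$

*Mean.* By symmetry, the uniform distributions on $\mathcal T_V$ and $\mathcal T_{V+\Delta}$ have the same marginals, which are uniform on the two marginal type classes. The law of a row is constant on each such class. Therefore
$$\mathbb E\,h(x,Y_1)=\mathbb E\,h(X_1,y)=0\quad\text{for all }x,y. \tag{8}$$
By (3) and (8), $\mathbb ED_{V,\Delta}=(\rho_\Delta-1)P_V$.

*Variance.* By (8), the terms indexed by $(i,j)$ and $(i',j')$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. Hence
$$\operatorname{Var}D_{V,\Delta}\le\frac1m\mathbb E\,h(X_1,Y_1)^2+2\,\mathbb E\,h(X_1,Y_2)^2=\sum_{V'\in\{V,V+\Delta\}}\frac{P_{V'}/m+2Q_{V'}}{|\mathcal T_{V'}|}.$$
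A move changes $|\mathcal T_V|$ by a factor of at most $n^2$, and $P_V$ by a bounded factor. So the variance is at most $cn^2P_V^2/\Gamma_V$, and $\Gamma_{V+\Delta}\ge c\,\Gamma_V/n^2$.

There are polynomially many pairs $(V,\Delta)$. By Chebyshev's inequality and the union bound, there is a constant $b$ such that w.h.p., simultaneously for all of them,
$$\big|D_{V,\Delta}/P_V-(\rho_\Delta-1)\big|\le n^b\,\Gamma_V^{-1/2}. \tag{9}$$

*The selected type.* Let $t$ attain the minimum in (2). Choose $V_s$ within $O(1)$ of $n_sP_s\ell_s^t/\mathbb E_{P_s}[\ell_s^t]$. For large $n$, this type is a candidate for $\hat V$. Stirling's formula gives
$$\tfrac1n\log(|\mathcal T_V|P_V)=\Psi(t)-t\Psi'(t)+o(1),\qquad\tfrac1n\log(P_V/Q_V)=\Psi'(t)+o(1).$$
Thus
$$\tfrac1n\log\Gamma_V=\Psi(t)-t\Psi'(t)+\min\{R,\Psi'(t)\}+o(1).$$
This equals $E(R)+o(1)$ in each of the three possible cases: $t=0$ with $R\le\Psi'(0)$; $0<t<1$ with $R=\Psi'(t)$; and $t=1$ with $R\ge\Psi'(1)$.

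By Lemma 1, replacing $\theta$ by $\bar\theta$ changes every $\log\Gamma_V$ by $O(n^{2/3})$. Hence $\Gamma_{\hat V}\ge2^{n(E(R)-o(1))}$ w.h.p., and the same bound holds for each $\Gamma_{\hat V+\Delta}$. Note that $E(R)\ge\min\{R,C\}>0$.

Since $\theta$ is not a product distribution, some odds ratio differs from one. So $|\rho_{\Delta_0}-1|\ge c$ w.h.p. By (9), the numerator and denominator of (4) are
$$\rho_\Delta P_{\hat V}(\rho_{\Delta_0}-1)\quad\text{and}\quad P_{\hat V}(\rho_{\Delta_0}-1),$$
each up to a relative error $2^{-n(E(R)/2-o(1))}$. Taking their ratio proves the lemma. ∎

### C. Proof of Theorem 2

Since $u\min\{u,m\}\ge2u-1$ for $u\ge0$, we have $\Gamma\ge\mathbb E_{\mu\nu}[2L-1]=1$. The left side of the claimed bound is at most $m$, so we may assume $m\ge2k^2$. Put
$$M=\frac m{2k^2}\ge1,\qquad r_0=\lceil2\log m\rceil\ge4,\qquad\tilde L=L\,\mathbb 1\{L\le M\}.$$

**Step 1: Kernel bounds.** Define $\tilde L_j$ as $L_j$, with $\tilde L$ in place of $L$. The recursion
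$$L_{j+1}(x,y)=\mathbb E[L(x,Y_1)L_j(X_1,y)]$$
is an average, because $\mathbb E L(x,Y_1)=1$. Hence $|L_j-1|\le1/m$ for all $j\ge g$.

The corresponding recursion for $\tilde L_j$ has total weight at most one. By induction and Jensen's inequality,
$$0\le\tilde L_j\le\min\{M,L_j\},\qquad\mathbb E\tilde L_j(x,Y_1)\le1,\qquad\mathbb E_{\mu\nu}\tilde L_j^2\le\mathbb E_{\mu\nu}\tilde L^2\le\Gamma. \tag{10}$$

**Step 2: Rematching along a cycle.** With indices modulo $k$, put
$$w^0=\prod_{l=1}^kL(X_l,Y_{l+1}),\qquad w=\prod_{l=1}^k\tilde L(X_l,Y_{l+1})\,\mathbb 1\{L(X_l,Y_l)\le M\}.$$
With respect to $(\mu\nu)^{\otimes k}$, the measure $w\,dP^{\otimes k}$ has density $\prod_l\tilde L(x_l,y_l)\tilde L(x_l,y_{l+1})$. This is a product over the $2k$ edges of the cycle $y_1,x_1,y_2,x_2,\dots,y_k,x_k$.

The measure is invariant under the rotations $l\mapsto l+1$ and under the reflection $x_l\mapsto x_{2-l}$, $y_l\mapsto y_{3-l}$. The same is true of $w^0dP^{\otimes k}$. The reflection preserves $\mathcal O$ and sends $(x_1,y_1)$ to $(x_1,y_2)$. Therefore
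$$\mathbb E[w\,\phi(X_1,Y_1)|\mathcal O]=\mathbb E[w\,\phi(X_1,Y_2)|\mathcal O].$$
It follows that
$$H=(1-w)\,\phi(X_1,Y_1)+w\,\phi(X_1,Y_2)$$
satisfies $\mathbb E[H|\mathcal O]=\mathbb E[\phi(Z_1)|\mathcal O]$, and in particular $\mathbb EH=0$.

By exchangeability, $m\bar H$ and $\sum_i\phi(Z_i)$ have the same conditional mean given $\mathcal O$. So it suffices to bound $m^2\mathbb E\bar H^2$. We have $\binom kr\le k^r/r!$ and $\binom mr\ge(m/2)^r/r!$ for $r\le k$, and Proposition 2 gives
$$m^2\,\mathbb E\bar H^2\le\sum_{r=1}^k\frac{m^2h_r}{r!\,M^r}. \tag{11}$$

**Step 3: Orders $r\ge2$.** Since $|H|\le1+2w$,
$$h_r\le2+8\max_{|J|=r}\mathbb E(\mathbb E[w|Z_J])^2.$$
The constant 2 contributes at most $2m^2/M^2=8k^4$ to (11).

List $J$ in cyclic order as $j_1,\dots,j_r$, with $j_{r+1}=j_1$. Let $g_u$ be the number of indices strictly between $j_u$ and $j_{u+1}$. Dropping the indicators $\mathbb 1\{L(X_l,Y_l)\le M\}$ and integrating out the other pairs gives
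$$\mathbb E[w|Z_J]\le\prod_{u=1}^r\tilde L_{g_u}(X_{j_u},Y_{j_{u+1}}). \tag{12}$$

Suppose $r\le r_0$. Then $\sum_ug_u=k-r\ge r_0g$, so some $g_u$ is at least $g$. Relabel so that it is $g_r$; the last factor in (12) is then at most 2. Square (12), and use $\tilde L_{g_u}^2\le M\tilde L_{g_u}$ for $2\le u\le r-1$. Integrating out $Z_{j_r},\dots,Z_{j_3}$ in turn and applying (10) gives
$$\mathbb E(\mathbb E[w|Z_J])^2\le4M^{r-2}\,\Gamma .$$
These orders contribute at most $32\,\Gamma m^2/M^2=128k^4\Gamma$ to (11).

Suppose $r>r_0$. Then (12) is at most $M^r$, and $\mathbb Ew\le\mathbb Ew^0=\mathbb EL_{k-1}(Z_1)\le2$. Hence $\mathbb E(\mathbb E[w|Z_J])^2\le2M^r$. These orders contribute at most $16m^2\sum_{r>r_0}1/r!\le32$.

**Step 4: Order one.** Let $H^0$ be $H$ with $w^0$ in place of $w$. We first show that, for each $l\in[k]$,
$$|\mathbb E[H^0|Z_l]|\le2/m. \tag{13}$$

The set $[k]\setminus\{1,2,l\}$ consists of at most two arcs, with total length at least $k-3\ge2g$. So one arc has length $j\ge g$. Integrating out its pairs in $w^0$ produces a factor $L_j$, which is within $1/m$ of one.

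Replacing this factor by one cuts the cycle into a path. Given $Z_l$, the remaining weighted law is a probability law: it is the alternating chain run along the path in both directions away from $Z_l$. Under this law, $\phi$ has mean zero on every edge other than $(X_l,Y_l)$. Indeed, the farther endpoint of the edge is drawn from its conditional distribution given the nearer one.

Consequently $|\mathbb E[w^0\phi(X_1,Y_2)|Z_l]|\le1/m$ for all $l$. For $l\ne1$, we also get $|\mathbb E[w^0\phi(Z_1)|Z_l]|\le1/m$, while $\mathbb E[\phi(Z_1)|Z_l]=0$. For $l=1$,
$$\mathbb E[(1-w^0)\phi(Z_1)|Z_1]=(1-L_{k-1}(Z_1))\,\phi(Z_1),$$
which is at most $1/m$ in absolute value. This proves (13).

It remains to account for the truncation. We have $|H-H^0|\le2(w^0-w)$ and
$$0\le\mathbb E[w^0-w|Z_l]\le L_{k-1}(Z_l)\le2.$$
The weights differ only if $L>M$ on one of the $2k$ edges. The symmetries in Step 2 act transitively on these edges, so
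$$\mathbb E[w^0-w]\le2k\,\mathbb E\big[w^0\mathbb 1\{L(Z_1)>M\}\big]\le4k\Pr(L(Z_1)>M)\le\frac{4k\Gamma}M.$$
Therefore $\mathbb E(\mathbb E[H-H^0|Z_l])^2\le32k\Gamma/M$. With (13), this gives $h_1\le8/m^2+64k\Gamma/M$. The contribution of order one to (11) is at most $8+256k^5\Gamma$.

Adding the contributions and using $\Gamma\ge1$,
$$m^2\,\mathbb E\bar H^2\le8k^4+128k^4\Gamma+32+8+256k^5\Gamma\le500\,k^5\,\Gamma .\qquad∎$$

### D. Proof of Proposition 3

If $F$ is not injective on any neighborhood of $\theta$, then $\alpha=0$. If $F$ has a Lipschitz local inverse, then $\alpha=1$.

**(a)** Adding to $\theta$ a small nonzero matrix with zero row and column sums leaves $F$ unchanged.

**(b)** Let $\mathbf B$ be the matrix with rows $\sqrt{p_X(x)}\,(W_x-p_Y)$. It is nonzero, its rows sum to zero, and its columns are orthogonal to the vector $\sqrt{p_X}$. Moreover,
$$Q_2=p_Yp_Y^\top+\mathbf B^\top\mathbf B.$$
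Since $q\ge3$, some plane orthogonal to $\sqrt{p_X}$ contains a nonzero column of $\mathbf B$. Multiply $\mathbf B$ on the left by a small nontrivial rotation of this plane. The result corresponds to a different positive stochastic matrix with the same $p_X$, $p_Y$ and $Q_2$.

**(c)** The value of $F$ determines $p_X$, the mean $p_Y(1)$ of $W_X(1)$, and its variance
$$Q_2(1,1)-p_Y(1)^2=p_X(1)\,p_X(2)\,\big(W_1(1)-W_2(1)\big)^2>0.$$
The sign of $W_1(1)-W_2(1)$ is locally constant. So $\mathbf W$ is locally a smooth function of $F$.

**(d)** It suffices to show that the differential of $(p_X,\mathbf W)\mapsto(p_X,Q_3)$ is injective, where $Q_3=\sum_zp_X(z)W_z^{\otimes3}$. A direction in its kernel has $\dot p_X=0$ and
$$\sum_zp_X(z)\big(\dot W_z\otimes W_z\otimes W_z+W_z\otimes\dot W_z\otimes W_z+W_z\otimes W_z\otimes\dot W_z\big)=0 .$$
Let $(f_x)$ be the basis dual to $(W_x)$, and apply $f_x\otimes f_x\otimes f_{x'}$. For $x'\ne x$ we obtain $p_X(x)f_{x'}(\dot W_x)=0$. For $x'=x$ we obtain $3p_X(x)f_x(\dot W_x)=0$. Hence $\dot{\mathbf W}=0$. ∎
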